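# Robust Tree Ensembles Need $k^{3/2}$ Splits to Use $k$ Features: A Hard-label Attack on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study why tree ensembles are so vulnerable to small $\ell_2$ perturbations. We consider binary classifiers that read a standard Gaussian input in $\mathbb R^d$ only through $N$ threshold tests, or splits, and combine the outcomes arbitrarily. For a fixed radius and tolerance, we prove that a robust model with axis-aligned splits is close to a function of $O(N^{2/3})$ coordinates. With arbitrary hyperplane splits, it is close to a function of $N^{2/3+o(1)}$ linear features. The exponent $2/3$ is optimal, already for ensembles of stumps.

The proof is a hard-label attack that needs an upper bound on $N$ but does not know the splits. In the axis-aligned case it makes $O(d\log^2 d)$ queries, and $\Omega(d)$ are necessary in the worst case. For hyperplanes with integer coefficients of known bit length, it runs in polynomial time. As a consequence, we obtain a task on which $O(d)$ stumps are accurate, $O(d)$ ReLU units are accurate and robust, and every accurate and robust split model has $d^{3/2-o(1)}$ splits.

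## 1 Introduction

Hard-label attacks observe only a model's decisions, so they can compare the robustness of very different model families. Cheng et al. [1] used their ray-search attack on both convolutional networks and gradient boosting decision trees (GBDT). On MNIST the two models had similar accuracy, but the trees were fooled with about half the $\ell_2$ distortion. They left the robustness of tree-based models as a question for future work. Their convergence theorem does not address it, since it assumes a smooth boundary and concerns stationary points.

Other experiments show the same weakness [4, 5]. It could come from greedy training, or it could belong to the model class itself. General concentration arguments cannot decide this. On Gaussian data they give perturbations of constant length for every balanced classifier, and halfspaces show that nothing better holds in general.

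In this paper we show that on Gaussian data the weakness belongs to the model class, and we determine its exponent. Depending robustly on $k$ features costs about $k^{3/2}$ splits, regardless of depth, voting rule or training method. For binary classifiers with $N$ splits, and with radius and tolerance fixed, our results are as follows.

- **Axis-aligned splits (Theorem 1).** Suppose the model disagrees with every function of $k$ coordinates on a fraction at least $\Delta$ of inputs, where $k$ is a large constant times $N^{2/3}$. Then $O(d\log^2 d)$ label queries find a small adversarial perturbation with probability almost $2\Delta$.
- **Arbitrary splits (Theorem 2).** Such perturbations also exist for hyperplane splits, with $k=N^{2/3+o(1)}$ linear features in place of coordinates. This covers oblique forests and networks of any depth whose first layer consists of $N$ hard-threshold units. No condition on the angles between the hyperplanes is needed.
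- **Optimality and separation (Theorem 3, Corollary 4).** The exponent $2/3$ is optimal, and the axis-aligned query count is optimal up to logarithms. On a simple task, robust split models must be polynomially larger than robust ReLU networks.

The constants in $k$ are exponential in roughly the inverse square of the radius, and we show that this is unavoidable. The results therefore describe high-dimensional scaling and are not numerical predictions for MNIST.

## 2 Background and Related work

### 2.1 Problem Setting

Throughout, $d\ge2$, $x\sim\mathcal N(0,I_d)$, and $|\cdot|$ is the Euclidean norm. We write $\Pi_J$ and $\Pi_J^\perp$ for the projections onto a subspace $J$ and its orthogonal complement.

A measurable classifier $f:\mathbb R^d\to\{0,1\}$ is an **$N$-split model** if it is constant on each open cell of an arrangement of at most $N$ hyperplanes. It is **axis-aligned** if every hyperplane has the form $x_i=t$. For a tree ensemble, $N$ is at most the total number of internal nodes. The open cell containing $z$ is denoted $C(z)$.

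As in [1], an attack succeeds at radius $r$ if it returns $x'$ with $|x'-x|\le r$ and $f(x')\ne f(x)$. Let $\mathrm{Vul}_r(f)$ be the probability that such an $x'$ exists. Success probabilities are over $x$ and the attack's randomness. Running times count real arithmetic and Gaussian samples at unit cost.

To measure how many features $f$ uses, put
$$\Delta_J(f)=\min_{\psi}\Pr[f(x)\ne\psi(\Pi_Jx)].$$
Let $\Delta_k^{\rm lin}(f)$ be the infimum over subspaces of dimension at most $k$, and let $\Delta_k^{\rm co}(f)$ be the minimum over coordinate subspaces of dimension at most $k$. Then $\Delta_k^{\rm lin}\le\Delta_k^{\rm co}\le1/2$. The value $1/2$ means that no $k$ features predict $f$ better than a coin.

### 2.2 Attacks on tree ensembles

Kantchelian et al. [4] gave an exact white-box attack and found tree ensembles to be the least robust of the models they tested. Later work developed robust training [5] and faster attacks [6]. Yang et al. [7] attack by projecting onto polyhedral cells, as our last step does. The hard-label attacks [1, 2, 3] can be run on trees but have no distortion guarantee for them. Moshkovitz et al. [8] bound the size and robustness of single trees under separation assumptions.

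### 2.3 Previous work on limits of robustness

Concentration of measure forces adversarial examples for all nontrivial classifiers [9, 10], and Etesami et al. [11] find them with membership queries in product spaces. These results stop at the isoperimetric scale, whereas ours go below it. Bubeck and Sellke [12] show that fitting noisy training labels with a Lipschitz function requires many parameters. Our bound involves no sample and no label noise.

Our conclusions resemble Friedgut's junta theorem [14] and use the linear juntas of [15]. To our knowledge, no earlier result gives the $N^{2/3}$ bound, even for stumps.

Several ingredients are borrowed. Algorithm 1 discretizes Föllmer's drift (see [16]), with geometric steps as in the analysis of diffusion samplers [17]. Restoring coordinates one at a time appears in [20], and recovering a hyperplane from labels goes back to [21]. Our query lower bound counts transcripts, in the spirit of [13].

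### 2.4 Difficulty of attacking split models

The exponent has a short heuristic explanation. Suppose a unit perturbation changes the label and is spread evenly over $k$ coordinates. It crosses about $N/\sqrt k$ axis-aligned splits. Coordinates that cross nothing can be restored, which leaves squared length about $N/k^{3/2}$.

There are two obstacles. First, we must find such a spread-out perturbation for an arbitrary labelling of the cells, using labels alone.

Second, restoring coordinates has no direct analogue for oblique splits. Projecting the perturbation onto the normals of the crossed hyperplanes can cross new ones. Moreover, those normals are correlated with the perturbation, and a few ill-conditioned normals might span it. We remove this correlation using the fractional expectation-threshold theorem of Frankston, Kahn, Narayanan and Park [18], which builds on [19].

## 3 Algorithms

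Fix a radius and a tolerance $r,\varepsilon\in(0,1/2]$, and set
$$\alpha=\varepsilon/40,\qquad \eta=r/12,\qquad \tau=\alpha^2\eta^2 .$$

### 3.1 A Transport-based Re-formulation

We regard $x$ as the endpoint of a Gaussian random walk and steer the walk into the other class. Until only variance $\tau$ remains, we do not steer inside a given subspace $J$, which will contain the influential features.

Let $L$ be the least positive integer with $\kappa:=1-\tau^{1/L}\le\alpha^3$. Then $\kappa\ge\alpha^3/2$. Put $s_l=(1-\kappa)^l$ and $w_l=\kappa s_{l-1}$, so that $s_L=\tau$. Let $T>L$ be the least integer with $s_T\le\tau/d$, and let $n=\lceil Td/\eta^2\rceil$.

Set $P_l=\Pi_J^\perp$ for $l\le L$ and $P_l=I$ for $l>L$. The independent vectors
$$\xi_0\sim\mathcal N(0,(1-\tau)\Pi_J),\qquad \xi_l\sim\mathcal N(0,w_lP_l)\ \ (1\le l\le T),\qquad \xi_{T+1}\sim\mathcal N(0,s_TI)$$
sum to a standard Gaussian. Let $\Sigma_l$ be the covariance of $\xi_{l+1}+\dots+\xi_{T+1}$.

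> **Algorithm 1: Transport to label $b$**
>
> **Input:** hard-label model $f$, point $x$, subspace $J$, label $b$.
>
> 1. Sample $\xi_0,\dots,\xi_{T+1}$ conditioned on their sum being $x$. Set $Z_0=\xi_0$.
> 2. For $l=1,\dots,T$:
>    - By rejection sampling, draw $n$ vectors $\zeta\sim\mathcal N(0,\Sigma_{l-1})$ conditioned on $f(Z_{l-1}+\zeta)=b$. Let $\bar\zeta$ be their average.
>    - Set $\hat m_l=\kappa P_l\bar\zeta$ and $Z_l=Z_{l-1}+\xi_l+\hat m_l$.
> 3. Draw one $\zeta\sim\mathcal N(0,\Sigma_T)$ conditioned on $f(Z_T+\zeta)=b$. Return $z=Z_{T+1}=Z_T+\zeta$.
>
> Abort if more than $(nT+1)/\alpha^2$ queries are needed.

### 3.2 Screening and Returning

Let $Y\sim\mathcal N(0,(1-\tau)I)$ and $g\sim\mathcal N(0,I)$ be independent. Influence is measured by the gradient of the smoothed label,
$$U(y)=\nabla_y\,\mathbb E f(y+\sqrt\tau g)=\tau^{-1/2}\,\mathbb E[g\,f(y+\sqrt\tau g)],\tag{1}$$
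which can be estimated from queries.

> **Algorithm 2: Hard-label attack on a split model**
>
> 1. **Screen.** Independently of $x$, find a subspace $J$ containing the directions in which $U(Y)$ is large (Lemma 2 for axis-aligned models, Lemma 4 otherwise).
> 2. **Transport.** Run Algorithm 1 with $b=1-f(x)$ to obtain $z$.
> 3. **Return.** For an axis-aligned model, go through $i=1,\dots,d$ and replace $z_i$ by $x_i$ whenever the label stays $b$. Otherwise, apply the projection procedure of Lemma 5.

The point $z$ need not be within distance $r$ of $x$. We will show that its cell is.

### 3.3 Theoretical Analysis

Let $\Gamma=C(r\varepsilon)^{-2}\log\frac1{r\varepsilon}$, where $C$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $f$ be an axis-aligned $N$-split model and let $k\ge2^{\Gamma}N^{2/3}$. Given $d,N,r,\varepsilon$, Algorithm 2 makes at most $d\log^2d\cdot\mathrm{poly}(1/(r\varepsilon))$ queries and succeeds at radius $r$ with probability at least*
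$$2\Delta_k^{\rm co}(f)-\varepsilon .$$

**Theorem 2.** *Let $f$ be any $N$-split model, let $\gamma\in(0,1/3]$, and let $k\ge\gamma^{-\Gamma}N^{2/3+\gamma}$. Then*
$$\mathrm{Vul}_r(f)\ge2\Delta_k^{\rm lin}(f)-\varepsilon .$$
*Suppose also that the hyperplanes have integer equations with coefficients of at most $\Lambda$ bits. Given $d,N,\Lambda,r,\varepsilon,\gamma$, Algorithm 2 succeeds at radius $r$ with probability at least $2\Delta_k^{\rm lin}(f)-\varepsilon$, using time and queries polynomial in $d,N,\Lambda,1/r,1/\varepsilon$.*

Thus a model with $\mathrm{Vul}_r(f)\le\delta$ has $\Delta_k\le(\delta+\varepsilon)/2$, where $k$ does not depend on $d$. If the required lower bound on $k$ is at least $d$, then $\Delta_k=0$ and the attack may stop immediately. The proofs are in the appendix.

Three extensions follow directly.

- Theorem 1 holds for independent features that are known, strictly increasing, 1-Lipschitz functions of standard Gaussians. This includes uniform data on $[0,1]^d$.
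- The inequality in Theorem 2 holds for every nondegenerate Gaussian with covariance at most $I$, by an affine change of variables.
- Both theorems apply to a multi-class model after its labels are divided into any two groups.

## 4 Examples and lower bounds

### 4.1 Optimality

**Theorem 3.** *There are absolute constants $c_1,C_1>0$ such that the following holds for fixed $r\in(0,1/2]$, fixed $B\ge1$, and all large $d$. Every model below is an ensemble of axis-aligned stumps with $\Delta_{d/100}^{\rm lin}\ge1/16$.*

*(a) Some model with at most $C_1d^{3/2}/r$ splits has $\mathrm{Vul}_r\le C_1r$.*

*(b) Some model with $2d$ splits has $\mathrm{Vul}_{c_1/\sqrt{\log d}}\le1/100$.*

*(c) There is a family of models with at most $C_1d^{3/2}/B$ splits such that any attack succeeding at radius $1$ with probability $1/10$ on every member needs at least $c_1d/B^2$ queries.*

To compare with Theorems 1 and 2, take $\varepsilon=1/40$, so that $2/16-\varepsilon=1/10$. Part (a), with $r$ small, shows that $k$ must be $\Omega(N^{2/3})$. Part (b) shows that $\Gamma$ cannot be $o(r^{-2})$. For a large enough constant $B$, Theorem 1 applies to the family in (c), so its query count is optimal up to $O(\log^2d)$.

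### 4.2 Split models versus ReLU networks

Consider the task $f^*(x)=\mathbf 1[|x|^2\ge d]$, and write $\mathrm{err}(f)=\Pr[f(x)\ne f^*(x)]$.

**Corollary 4.** *Fix $c,\delta\in(0,1/2)$. Let $d\to\infty$ and $r=(\log d)^{-1/2+c}$.*

*(a) Some ensemble of $O_\delta(d)$ stumps has error at most $\delta$.*

*(b) Some network with one hidden layer of $O_\delta(d)$ ReLU units has error at most $\delta$ and $\mathrm{Vul}_r=o(1)$.*

*(c) Every model with at most $d^{3/2-c}$ hyperplane splits has $\mathrm{Vul}_r(f)\ge1-2\,\mathrm{err}(f)-o(1)$.*

For example, a 99% accurate model of the size in (c) has robust accuracy at most $2\%+o(1)$, at a radius tending to zero.

## 5 Conclusion

On Gaussian data, a model built from $N$ threshold tests can depend robustly on only about $N^{2/3}$ features, and label queries suffice to exploit any excess. No training procedure avoids this limit without adding splits. It remains open whether the $N^{o(1)}$ factor for oblique splits can be removed, and whether the same law holds for all isotropic, strongly log-concave data.

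## 6 Appendix

We use the following published results. The first two are standard Gaussian inequalities; see [22, Chapter 11].

- **Log-Sobolev inequality.** If a probability law has smooth positive density $\varphi$ relative to $\mathcal N(0,wI)$, its relative entropy is at most $\frac w2\mathbb E|\nabla\log\varphi|^2$, with the expectation taken under that law.
- **Hypercontractivity.** Let $O_t$ multiply the Hermite component of degree $m$ by $t^m$. Then $\|O_tF\|_{1+1/t^2}\le\|F\|_2$ for $0<t\le1$. A polynomial of degree at most $D$ satisfies $\|F\|_q\le q^{D/2}\|F\|_2$ for $q\ge2$.
- **Spread theorem** [18, Theorems 1.1 and 1.6]. Suppose a random set $S\subseteq[N]$ satisfies $\Pr[S'\subseteq S]\le p_0^{|S'|}$ for every $S'$. Let $R$ contain each element independently with probability $\min\{1,K_0p_0\log(2N)\}$, where $K_0$ is an absolute constant. Then, with probability at least $1/2$, $R$ contains a set in the support of $S$.

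In proving Theorems 1 and 2, we may assume that both labels have positive probability and that the required lower bound on $k$ is less than $d$.

Bessel's inequality applied to (1) gives $|U(y)|^2\le1/\tau$. Let $\rho=\sqrt{1-\tau}$, and let $f=\sum_mf_m$ be the Hermite expansion. Then $U(\rho x)=\sum_m\rho^{m-1}\nabla f_m(x)$. With $V=\sum_m\rho^{(m-1)/2}\nabla f_m$, it follows that
$$U(\rho\,\cdot)=O_{\sqrt\rho}V,\qquad \mathbb E|V|^2=\sum_mm\rho^{m-1}\|f_m\|_2^2\le\frac1{1-\rho}\le\frac2\tau.\tag{2}$$
Put $\nu=\alpha^6\eta^2$.

### 6.1 Analysis of Algorithm 1

Fix $J$ and $b$. Let $\mathbf P$ be the law of the unsteered walk $Z_l=\xi_0+\dots+\xi_l$, and put
$$h_l(y)=\mathbf P[f(Z_{T+1})=b\mid Z_l=y].$$
For $l\le T$, the covariance $\Sigma_l$ is nonsingular, so $h_l$ is smooth and positive. We abbreviate $h_l(Z_l)$ to $h_l$. Under $\mathbf P$, the point $Z_L$ has the law of $Y$, and $Z_{T+1}-Z_L\sim\mathcal N(0,\tau I)$ is independent of $Z_0,\dots,Z_L$.

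For a vector field $F$, define a function of the path by
$$\mathcal DF=(2b-1)\sum_{l=1}^Lw_l\,\frac{\mathbb E_{\mathbf P}[F(Z_L)\mid Z_{l-1}]}{\max\{h_{l-1},\alpha^2\}}.$$
The map $\mathcal D$ is linear. Since $\sum_lw_l\le1$, the inequalities of Minkowski and Jensen give, for every seminorm $\|\cdot\|_*$ and every $1\le q\le\infty$,
$$\big\|\,\|\mathcal DF\|_*\big\|_{L^q(\mathbf P)}\le\alpha^{-2}\big\|\,\|F(Y)\|_*\big\|_{L^q}.\tag{3}$$

**Lemma 1.** *Let $\mathcal B$ be a measurable set of paths, and run Algorithm 1 on $x\sim\mathcal N(0,I)$. Outside an event of probability $7\alpha+\mathbf P(\mathcal B)/\alpha$, the following holds whenever $h_0\ge\alpha$: the algorithm does not abort, its path avoids $\mathcal B$, and*
$$f(z)=b,\qquad |z-x-\mathcal D(\Pi_J^\perp U)|\le4\eta.$$

*Proof.* Let $\mathbf Q$ be the law in which $Z_0$ is distributed as $\xi_0$ and, given $Z_0$, the walk follows $\mathbf P$ conditioned on $f(Z_{T+1})=b$. Up to time $l$, its density relative to $\mathbf P$ is $h_l/h_0$. Under $\mathbf Q$ we also perform the rejection sampling of step 2 at each $Z_{l-1}$, without letting it affect the walk. The last increment is generated as in step 3.

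Condition on a value of $Z_0$ with $h_0\ge\alpha$. Then $\mathbb E_{\mathbf Q}[1/h_l]\le1/\alpha$ for $l\le T$.

Since $P_l\Sigma_{l-1}=s_{l-1}P_l$, Gaussian integration by parts shows that $\hat m_l$ has conditional mean
$$m_l=w_lP_l\nabla\log h_{l-1}.$$
This is also the conditional mean of $Z_l-Z_{l-1}$ under $\mathbf Q$. One accepted sample has $\mathbb E|P_l\zeta|^2\le s_{l-1}d/h_{l-1}$, so
$$\mathbb E_{\mathbf Q}|\hat m_l-m_l|^2\le\frac{\kappa w_ld}{n\alpha}.\tag{4}$$

*Comparing the laws.* For $1\le l\le T+1$, put
$$K_l=\mathbb E_{\mathbf Q}\log\frac{h_l}{h_{l-1}},\qquad M_l=\frac{\mathbb E_{\mathbf Q}|m_l|^2}{2w_l},$$
using $w_{T+1}=s_T$ and $P_{T+1}=I$ for the last step. The expected relative entropy of the $l$th increment with respect to $\mathcal N(m_l,w_lP_l)$ is $K_l-M_l$. Hence $0\le M_l\le K_l$. Also $\sum_lK_l=\log(1/h_0)\le\log(1/\alpha)$.

The log-Sobolev inequality gives $K_l\le\frac{w_l}2\mathbb E_{\mathbf Q}|P_l\nabla\log h_l|^2$ for $l\le T$. The ranges of the $P_l$ increase, so
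$$(1-\kappa)K_l\le M_{l+1}\quad(l<T),\qquad (1-\kappa)K_T\le\kappa M_{T+1}\le\kappa K_{T+1}.$$
Summing yields $\sum_{l\le T}(K_l-M_l)\le\kappa\log(1/\alpha)\le\alpha^2$.

Let $\mathbf A$ be the law of the algorithm without the abort rule. Because $x$ is Gaussian, the $\xi_l$ are independent. Thus the $l$th increment under $\mathbf A$, given the past and $\hat m_l$, is $\mathcal N(\hat m_l,w_lP_l)$. All other conditional laws agree with those of $\mathbf Q$. By the chain rule and (4),
$$\mathrm{KL}(\mathbf Q\|\mathbf A)=\sum_{l\le T}\Big(K_l-M_l+\frac{\mathbb E_{\mathbf Q}|\hat m_l-m_l|^2}{2w_l}\Big)\le\alpha^2+\frac{T\kappa d}{2n\alpha}\le2\alpha^2.$$
By Pinsker's inequality, the total variation distance is at most $\alpha$.

*The displacement.* In the algorithm,
$$z-x=\sum_{l\le L}m_l+e_1+e_2+e_3-\xi_{T+1},$$
where $e_1=\sum_{L<l\le T}m_l$, $e_2=\sum_{l\le T}(\hat m_l-m_l)$ and $e_3=Z_{T+1}-Z_T$. We have
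$$\mathbb E_{\mathbf Q}|e_1|^2\le2\tau\log\frac1\alpha,\qquad \mathbb E_{\mathbf Q}|e_2|^2\le\frac{\kappa d}{n\alpha},\qquad \mathbb E_{\mathbf Q}|e_3|^2\le\frac{s_Td}\alpha.$$
The first bound uses Cauchy–Schwarz and $M_l\le K_l$. The second uses (4), since the summands are independent and centered given the path. The third uses $d\mathbf Q/d\mathbf P\le1/\alpha$.

These three bounds and $\mathbb E|\xi_{T+1}|^2$ are all at most $\alpha\eta^2$. So each of the four vectors exceeds $\eta$ in length with probability at most $\alpha$.

Stopping at the first $l$ with $h_l<\alpha^2$ shows that such an $l$ exists with $\mathbf Q$-probability at most $\alpha^2/h_0\le\alpha$. If there is none, then $\sum_{l\le L}m_l=\mathcal D(\Pi_J^\perp U)$, because $\nabla h_{l-1}=(2b-1)\mathbb E_{\mathbf P}[U(Z_L)\mid Z_{l-1}]$ for $l\le L$.

The expected number of queries under $\mathbf Q$ is at most $(nT+1)/\alpha$, so the query limit is exceeded with probability at most $\alpha$. Finally, averaging over $Z_0$ gives $\mathbf Q(\mathcal B,\ h_0\ge\alpha)\le\mathbf P(\mathcal B)/\alpha$. Adding these probabilities and the total variation distance proves the lemma. ∎

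The condition $h_0\ge\alpha$ is where $\Delta_J$ enters. Let $p=\Pr[f(x)=1\mid\xi_0]$. Since $\xi_0$ equals $(1-\tau)\Pi_Jx$ plus noise independent of $x$, we have $\mathbb E\min\{p,1-p\}\ge\Delta_J(f)$. The minimum never exceeds $1/2$, so
$$\Pr[h_0\ge\alpha\text{ for both labels}]\ge2\Delta_J(f)-2\alpha.\tag{5}$$
Algorithm 2 chooses $b$ after seeing $x$. We account for this by applying Lemma 1 to both labels, with the same $\xi_l$, and taking a union bound.

### 6.2 Proof of Theorem 1

Put $\sigma=(\tau/N)^{1/3}$ and $\theta=\alpha^2\sigma$.

**Lemma 2.** *With at most $2^\Gamma N^{2/3}\log d$ queries, one can find a set $J$ of coordinates such that, with probability at least $1-2\alpha$,*
$$|J|\le2^\Gamma N^{2/3},\qquad \sum_{i\notin J}\mathbb E\big[U_i(Y)^2\,\mathbf 1_{|U_i(Y)|>\theta}\big]\le\nu.$$

*Proof.* Draw $n_1=\lceil(2/(\tau\alpha\nu))^{5/\tau}\rceil$ independent copies of $Y$. At each, estimate $U$ by (1), using $O(\tau^{-1}\theta^{-2}\log(dn_1/\alpha))$ queries. The summands are sub-Gaussian, so with probability $1-\alpha$ every coordinate of every estimate is accurate to $\theta/4$.

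Let $J$ consist of the coordinates where some estimate exceeds $\theta/2$ in absolute value. When the estimates are accurate, $|U|^2\le1/\tau$ gives $|J|\le16n_1/(\tau\theta^2)$. Since $\log n_1=O(\tau^{-1}\log(1/\tau))$, the size and query bounds follow. Moreover, $J$ contains the set $J_0$ of coordinates for which $|U_i|>\theta$ at some sampled point.

Let $p_i=\Pr[|U_i(Y)|>\theta]$ and $q=1+1/\rho\ge2+\tau/2$. By (2) and hypercontractivity, $\sum_i\|U_i(Y)\|_q^2\le2/\tau$. Since $1-2/q\ge\tau/5$, Hölder's inequality bounds the expected value of the sum over $i\notin J_0$ by
$$\sum_i\|U_i(Y)\|_q^2\;p_i^{\tau/5}(1-p_i)^{n_1}\le\frac2\tau\,n_1^{-\tau/5}\le\alpha\nu.$$
Markov's inequality completes the proof. ∎

Fix such a $J$ and identify it with its span. Write $\Pi_J^\perp U=F_0+F_1$, where $F_0$ keeps the entries of absolute value at most $\theta$. By (3),
$$\|\mathcal DF_0\|_\infty\le\sigma,\qquad \mathbf P[|\mathcal DF_1|>\eta]\le\frac\nu{\alpha^4\eta^2}=\alpha^2.$$

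Under $\mathbf P$ the endpoint $z$ is standard Gaussian, so the expected number of splits within distance $2\sigma$ of it is at most $2N\sigma$. Let $\mathcal B$ be the event that this number exceeds $2N\sigma/\alpha^2$ or that $|\mathcal DF_1|>\eta$. Then $\mathbf P(\mathcal B)\le2\alpha^2$.

When the conclusion of Lemma 1 holds, $z-x=\mathcal DF_0+e$ with $|e|\le5\eta$. Almost surely, neither $x$ nor $z$ lies on a split. If no threshold separates $x_i$ from $z_i$, restoring coordinate $i$ does not change the current cell, so step 3 restores it. Each surviving coordinate is therefore of one of two kinds:

- $|z_i-x_i|>2\sigma$, in which case $|z_i-x_i|\le2|e_i|$;
- $|z_i-x_i|\le2\sigma$, in which case $z_i$ is within $2\sigma$ of a threshold.

The output $x'$ has label $b$, and
$$|x'-x|^2\le4|e|^2+4\sigma^2\cdot\frac{2N\sigma}{\alpha^2}\le108\eta^2<r^2.$$

By (5) and Lemmas 1 and 2, the success probability is at least $2\Delta_k^{\rm co}(f)-2\alpha-18\alpha-2\alpha\ge2\Delta_k^{\rm co}(f)-\varepsilon$. The three steps use at most $d\log d$, $1+(nT+1)/\alpha^2$ and $d$ queries. Since $T=O(\alpha^{-3}\log(d/\tau))$, the theorem follows. ∎

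### 6.3 Proof of Theorem 2

The main step shows that a displacement with no preferred direction can be almost entirely carried out within one cell. The displacement may depend arbitrarily on the coarse position $Y$.

**Lemma 3.** *Fix any arrangement of at most $N$ hyperplanes. Let $(Y,v)$ be any pair of random vectors independent of $g\sim\mathcal N(0,I)$, and let $z=Y+\sqrt\tau g$. Suppose that $q\ge2$ and $\|\langle u,v\rangle\|_q\le\mu$ for every unit vector $u$. Then for every $\beta\in(0,1)$,*
$$\Pr\big[\operatorname{dist}(z-v,C(z))>\eta\big]\le3\beta+\frac{2K_0N^{1+1/q}\mu^3\log(2N)}{\beta^2\sqrt\tau\,\eta^2}.$$

*Proof.* Write the hyperplanes as $\ell_j(z)=\langle a_j,z\rangle-t_j=0$ with $|a_j|=1$. For an index set $S$, let $\Pi_S$ project onto the span of $\{a_j:j\in S\}$. Let $\operatorname{vol}(S)$ be the square root of the Gram determinant of these vectors, with $\operatorname{vol}(\emptyset)=1$. Put $\sigma=\mu(N/\beta)^{1/q}$.

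*Step 1: a set of nearby hyperplanes.* For $z$ on no hyperplane, let $S(z)$ maximize
$$\operatorname{vol}(S)\prod_{j\in S}\frac\sigma{|\ell_j(z)|},$$
breaking ties in a fixed order. The maximum is at least $1$, so the selected normals are linearly independent. Adding $j\notin S$ multiplies the objective by $\sigma|\Pi_S^\perp a_j|/|\ell_j(z)|$. Neither adding nor removing an element can increase it, so
$$|\ell_j(z)|\ge\sigma\,|\Pi_{S(z)}^\perp a_j|\qquad\text{for all }j,\tag{6}$$
$$|\ell_j(z)|\le\sigma\,|\Pi_{S(z)\setminus\{j\}}^\perp a_j|\qquad\text{for }j\in S(z).\tag{7}$$

*Step 2: this set is spread.* Condition on $(Y,v)$. Let $S'=\{j_1,\dots,j_m\}$ index linearly independent normals, and let $d_i$ be the distance from $a_{j_i}$ to the span of $a_{j_1},\dots,a_{j_{i-1}}$.

If $S'\subseteq S(z)$, then (7) gives $|\ell_{j_i}(z)|\le\sigma d_i$ for all $i$. Given the preceding values, $\ell_{j_i}(z)$ is Gaussian with variance $\tau d_i^2$. Each constraint therefore has conditional probability at most $2\sigma/\sqrt{2\pi\tau}$, whatever the value of $d_i$. Hence
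$$\Pr[S'\subseteq S(z)\mid Y,v]\le(\sigma/\sqrt\tau)^{|S'|}.\tag{8}$$
For linearly dependent normals, the probability is zero.

*Step 3: an independent set of hyperplanes.* Independently of everything else, let $R$ contain each index with probability
$$p=\min\Big\{1,\ \frac{K_0\sigma\log(2N)}{\beta\sqrt\tau}\Big\}.$$
Call $R$ *good* if
$$|\Pi_Rv|\le\eta\qquad\text{and}\qquad|\langle\Pi_R^\perp a_j,v\rangle|\le\sigma|\Pi_R^\perp a_j|\quad\text{for all }j.$$
By independence, $\mathbb E|\Pi_Rv|^2\le pN\mu^2$. Markov's inequality then gives
$$\Pr[R\text{ is not good}]\le\frac{pN\mu^2}{\eta^2}+N(\mu/\sigma)^q=\frac{pN\mu^2}{\eta^2}+\beta.\tag{9}$$

Suppose a good $R$ contains $S(z')$ for some point $z'$. Then (6) gives, for every $j$,
$$|\langle a_j,\Pi_R^\perp v\rangle|\le\sigma|\Pi_R^\perp a_j|\le\sigma|\Pi_{S(z')}^\perp a_j|\le|\ell_j(z')|.$$
So $z'-\Pi_R^\perp v$ lies in the closure of $C(z')$, and
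$$\operatorname{dist}(z'-v,C(z'))\le|\Pi_Rv|\le\eta.\tag{10}$$

*Step 4: applying the spread theorem.* Let $\mathcal E$ be the event in the lemma, and fix $(Y,v)$ with $\Pr[\mathcal E\mid Y,v]\ge\beta$. By (8), the law of $S(z)$ conditioned on $\mathcal E$ satisfies the hypothesis of the spread theorem with $p_0=\sigma/(\beta\sqrt\tau)$.

With probability at least $1/2$, the set $R$ therefore contains $S(z')$ for some $z'$ with $\operatorname{dist}(z'-v,C(z'))>\eta$. By (10), such an $R$ is not good. Averaging over $(Y,v)$ gives
$$\Pr[\mathcal E]\le\beta+2\Pr[R\text{ is not good}].$$
Now apply (9) and $\beta^{1+1/q}\ge\beta^2$. ∎

**Lemma 4.** *For $\lambda\in(0,1)$, using $O(d^2/(\alpha\tau^2\lambda^2))$ queries, one can find a subspace $J$ such that, with probability at least $1-\alpha$,*
$$\dim J\le\frac4{\tau\lambda},\qquad \mathbb E\langle u,\Pi_J^\perp U(Y)\rangle^2\le\lambda\quad\text{for all unit }u.$$

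*Proof.* The matrix $M=\mathbb E\,U(Y)U(Y)^\top$ has trace at most $1/\tau$. For an independent copy $g'$ of $g$, the matrix
$$\tau^{-1}f(Y+\sqrt\tau g)\,f(Y+\sqrt\tau g')\,g\,g'^\top$$
has mean $M$ and mean squared Frobenius norm at most $d^2/\tau^2$. Averaging and symmetrizing gives $\hat M$ with $\|\hat M-M\|_{\rm op}\le\lambda/4$, with probability at least $1-\alpha$.

Let $J$ be spanned by the eigenvectors of $\hat M$ with eigenvalue above $\lambda/2$. The quadratic form of $M$ is at least $\lambda/4$ on unit vectors in $J$, and at most $3\lambda/4$ on unit vectors in $J^\perp$. Both claims follow. ∎

**The vulnerability bound.** Choose
$$q=\frac2\gamma,\qquad D=\Big\lceil\frac2\tau\log\frac2{\tau\nu}\Big\rceil,\qquad \mu^3=\frac{\alpha^6\sqrt\tau\,\eta^2}{4K_0qN^{1+\gamma}},\qquad \lambda=\alpha^4\mu^2q^{-D}.$$
Fix $J$ satisfying Lemma 4. Then $\dim J\le4/(\tau\lambda)\le\gamma^{-\Gamma}N^{2/3+\gamma}$.

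Write $\Pi_J^\perp U=F_0+F_1$, where $F_0$ is the part of Hermite degree at most $D$ in $Y/\rho$. By (2), $\mathbb E|F_1(Y)|^2\le2\rho^D/\tau\le\nu$. As before, $\mathbf P[|\mathcal DF_1|>\eta]\le\alpha^2$.

Let $v=\mathcal DF_0$. Hermite truncation does not increase $L^2$ norms, so hypercontractivity and (3) give
$$\|\langle u,v\rangle\|_{L^q(\mathbf P)}\le\alpha^{-2}q^{D/2}\sqrt\lambda=\mu\qquad\text{for all unit }u.$$
Under $\mathbf P$, the pair $(Z_L,v)$ is independent of $z-Z_L$. Apply Lemma 3 with $\beta=\alpha^2$. Since $\log(2N)\le2qN^{1/q}$,
$$\mathbf P[\operatorname{dist}(z-v,C(z))>\eta]\le4\alpha^2.$$

Let $\mathcal B$ be the union of these two bad events and two more: that $|z|>\sqrt d/\alpha$, and that $z$ is within $\alpha^2/N$ of a hyperplane. Each of the last two has $\mathbf P$-probability at most $\alpha^2$, so $\mathbf P(\mathcal B)\le7\alpha^2$.

When the conclusion of Lemma 1 holds, $|x-(z-v)|\le5\eta$. Hence
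$$\operatorname{dist}(x,C(z))\le6\eta<r,\tag{11}$$
and all of $C(z)$ has label $b$. By (5), this happens for $b=1-f(x)$ with probability at least $2\Delta_k^{\rm lin}(f)-30\alpha$. This proves the inequality in Theorem 2.

**The attack.** It remains to realize (11) with label queries.

**Lemma 5.** *Assume the hyperplanes have $\Lambda$-bit integer equations. Let $\tilde x,\tilde z$ be rational points, with $\tilde z$ in an open cell of label $b$. One can find a point of label $b$ within $\operatorname{dist}(\tilde x,C(\tilde z))+2\eta$ of $\tilde x$. The time and number of queries are polynomial in $d,N,\Lambda,\log(1/\eta)$ and the bit lengths of the two points.*

*Proof.* Maintain a set $\mathcal K$ of discovered hyperplanes, initially empty and stored in lowest terms. Project $\tilde x$ onto the closed cell of $\tilde z$ in the arrangement $\mathcal K$. This convex quadratic program is solvable exactly in polynomial time [23]. The distance to the projection is at most $\operatorname{dist}(\tilde x,C(\tilde z))$. Move the projection at most $\eta$ towards $\tilde z$, to obtain a rational point $y$ strictly inside that cell.

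Let $\zeta=(\omega,\omega^2,\dots,\omega^d)$ with $\omega=2^{-m}$, where $m$ is a sufficiently large polynomial. In particular, $|\zeta|\le\eta$.

For any split $\langle A,\cdot\rangle=A_0$ and any $u\in\{y,\tilde z\}$, the quantity $\langle A,u+\zeta\rangle-A_0$ is a nonzero polynomial in $\omega$. Its coefficients have polynomial bit length, independent of $m$. So its value is nonzero, and it has the sign of $\langle A,u\rangle-A_0$ whenever the latter is nonzero. Thus $\tilde z+\zeta\in C(\tilde z)$, neither shifted point lies on a split, and no member of $\mathcal K$ separates them.

If $f(y+\zeta)=b$, return $y+\zeta$. Otherwise, bisect along $\tilde z+\zeta+t(y-\tilde z)$ until the interval for $t$ has length at most $\omega^{d+1}$. The interval contains the crossing time of some split outside $\mathcal K$. That time is
$$t^*=\sum_{i=0}^dc_i\omega^i,\qquad c_0=\frac{A_0-\langle A,\tilde z\rangle}{\langle A,y-\tilde z\rangle},\qquad c_i=\frac{-A_i}{\langle A,y-\tilde z\rangle}\quad(i\ge1).$$

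The $c_i$ are rationals of polynomial bit length, again independent of $m$. Once $c_0,\dots,c_{i-1}$ are known, subtracting their terms and dividing by $\omega^i$ approximates $c_i$ within $\omega(1+\sum_j|c_j|)$. For large enough $m$, continued fractions recover $c_i$ exactly.

These numbers determine the hyperplane. Add it to $\mathcal K$ and repeat. There are at most $N+1$ rounds. ∎

When the conclusion of Lemma 1 holds, $|z|\le\sqrt d/\alpha$ and $|z-x|\le4\eta+\alpha^{-2}\tau^{-1/2}$. Round $x$ and $z$ to rational points of polynomial bit length, within distance $\min\{\eta,\alpha^2/(2N)\}$. This preserves the cell of $z$. By (11) and Lemma 5, we obtain a point of label $b$ within $10\eta<r$ of $x$. In all other cases we stop at the same polynomial time limit.

Screening is also polynomial, because $1/\lambda\le\gamma^{-\Gamma}N^{2/3+\gamma}<d$. Including its failure probability, the attack succeeds with probability at least $2\Delta_k^{\rm lin}(f)-31\alpha$. ∎

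### 6.4 Proof of Theorem 3

Let $\varphi$ be an even function with mean zero and variance one under the standard Gaussian. For $\chi\in\{\pm1\}^d$, put $W(x)=d^{-1/2}\sum_i\chi_i\varphi(x_i)$. We claim that every classifier $f$ satisfies
$$\sqrt{\Delta_k^{\rm lin}(f)}\ge\mathbb E[fW]-\sqrt{k/d}.\tag{12}$$

Let $\Pi$ be an orthogonal projection of rank at most $k$, and let $x'$ be a conditionally independent copy of $x$ given $\Pi x$. Then $x_i$ and $x_j'$ have correlation $\Pi_{ij}$. The Hermite expansion of $\varphi$ starts at degree two, so $|\mathbb E\varphi(x_i)\varphi(x_j')|\le\Pi_{ij}^2$. Therefore
$$\mathbb E\big[\mathbb E[W\mid\Pi x]^2\big]=\mathbb E[W(x)W(x')]\le\frac1d\sum_{i,j}\Pi_{ij}^2\le\frac kd.$$
For any binary function $\psi$ of $\Pi x$, Cauchy–Schwarz gives $\mathbb E[\psi W]\le\sqrt{k/d}$ and $\mathbb E[(f-\psi)W]\le\Pr[f\ne\psi]^{1/2}$. This proves (12).

For (a) and (c), let $\varphi$ be the standardization of $\min\{|u|,1\}$, and let $L_0$ be its Lipschitz constant. Averaging $\varphi$ over short intervals of $[-1,1]$, with Gaussian weights, gives a mean-zero step function $\varphi_h$ with $O(1/h)$ jumps and $|\varphi_h-\varphi|\le h$.

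Define $W_h$ using $\varphi_h$ in place of $\varphi$, and let $f_\chi=\mathbf 1[W_h\ge0]$. This is an ensemble of $O(d/h)$ stumps, and
$$|W_h-W|\le h\sqrt d,\qquad \|W_h-W\|_2\le h.$$
As $d\to\infty$ and $h\to0$, the central limit theorem gives $\mathbb E[f_\chi W]\to1/\sqrt{2\pi}>0.35$, uniformly in $\chi$. By (12), $\Delta_{d/100}^{\rm lin}(f_\chi)\ge1/16$.

**(a)** Take $h=r/\sqrt d$. Since $W$ is $L_0$-Lipschitz, the label is constant on the ball of radius $r$ around any $x$ with $|W(x)|>(L_0+1)r$. The remaining points have probability $O(r)$ for large $d$.

**(b)** Choose $t$ with $\Pr[|x_1|>t]=1/d$, and let $f=\mathbf 1[\max_i|x_i|>t]$. Apply (12) with all $\chi_i=1$ and with $\varphi$ the standardization of $\mathbf 1[|u|>t]$. Then $\mathbb E[fW]=(1-1/d)^{d-1/2}\to1/e>0.35$, which gives the bound on $\Delta_{d/100}^{\rm lin}$.

A point vulnerable at radius $r'<t$ has some $|x_i|$ within $r'$ of $t$. For $t\ge1$, the Gaussian density at $t$ is at most $t/d$. A union bound gives $\mathrm{Vul}_{r'}(f)\le4r'te^{r't}$. Since $t\le\sqrt{2\log(2d)}$, the claim follows.

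**(c)** Take $h=B/\sqrt d$ and choose $\chi$ uniformly at random. Consider an attack that is given $f_\chi(x)$ and makes $Q$ queries. For fixed $x$ and fixed internal randomness, its output belongs to a list of at most $2^{Q+1}$ points, and the list does not depend on $\chi$.

For each listed point $x'$ with $|x'-x|\le1$, the difference $W_h(x')-W_h(x)$ is a Rademacher sum with variance at most $(L_0+2B)^2/d$. Let $X$ be the largest absolute value of these differences, or zero if there is no such point. The sub-Gaussian maximal inequality gives
$$\mathbb EX\le(L_0+2B)\sqrt{2(Q+2)/d}.$$

Success requires $|W_h(x)|\le X$. For large $d$, the central limit theorem gives $\Pr[|W_h(x)|\le1/20]\le1/20$. The success probability is therefore at most $1/20+20\,\mathbb EX$. For this to reach $1/10$, we need $Q=\Omega(d/B^2)$. ∎

### 6.5 Proof of Corollary 4

Choose $\psi$ sufficiently close to $u\mapsto u^2$ in Gaussian $L^2$, and consider the classifier $\mathbf 1[\sum_i(\psi(x_i)-\mathbb E\psi)\ge0]$. By the bivariate central limit theorem, its error is at most $\delta$ for large $d$.

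Taking $\psi$ to be a step function with finitely many jumps proves (a). For (b), take $\psi$ continuous and piecewise linear with finitely many pieces. The sum is then computed by $O_\delta(d)$ ReLU units. After division by $\sqrt d$, it is $O_\delta(1)$-Lipschitz and converges in law to a nondegenerate Gaussian. Since $r\to0$, we get $\mathrm{Vul}_r=o(1)$.

For (c), let $J$ have dimension $j=o(d)$. Then $(|\Pi_Jx|^2-j)/\sqrt d\to0$ in probability. The independent variable $(|\Pi_J^\perp x|^2-(d-j))/\sqrt d$ converges to a centered, nondegenerate Gaussian. Hence $\Delta_J(f^*)\to1/2$, uniformly in $J$ by rotation invariance. For $k=o(d)$, it follows that
$$\Delta_k^{\rm lin}(f)\ge\tfrac12-\mathrm{err}(f)-o(1).$$

Choose a constant $\gamma\in(0,1/3]$ with $(3/2-c)(2/3+\gamma)<1$, and take $\varepsilon=(\log d)^{-c/2}$. Then $\Gamma=o(\log d)$, so $k=\lceil\gamma^{-\Gamma}N^{2/3+\gamma}\rceil=o(d)$. Theorem 2 now gives (c). ∎
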